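# Robust Completion of Low-rank Matrices with Unknown Linear Dynamics from a Near-optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many entries are needed to recover a low-rank matrix that evolves under unknown linear dynamics. We consider $T$ matrices of size $n\times n$, each $\mu$-incoherent and of rank at most $r$, that satisfy an unknown linear recurrence of order $d$. Both singular subspaces may change completely between consecutive times. We give a polynomial-time algorithm that recovers the sequence to accuracy $\varepsilon$ from $\mu rnd\cdot\mathrm{polylog}(nT/\varepsilon)$ random entries in total, and we show that $\Omega(\mu rnd)$ entries are necessary. Using low rank alone costs order $nrT$ entries, and using the recurrence alone costs order $n^2d$. The algorithm converges linearly from zero and needs no frequency separation or condition number bound. It tolerates a near-optimal fraction of arbitrarily large corruptions and is stable under noise and model mismatch.

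**Keywords:** robust matrix completion; low-rank; temporal correlation; Hankel matrix; sample complexity; global convergence

## 1 Introduction

Videos, preference data and network measurements can be simple in two ways at once: each snapshot, or frame, has low rank, and the evolution in time is governed by a few modes. A single incoherent $n\times n$ frame of rank $r$ can be completed from about $nr$ entries [1, 2]. Dynamic matrix completion asks how much temporal correlation reduces the cost of recovering a whole sequence.

One line of work averages over time. Xu and Davenport [3] fit one low-rank matrix to a weighted window of observations. Wang, Gao and Wang [4] add sparse corruptions. They bound the error of the global minimizer of a nonconvex program and prove that their algorithm reaches a stationary point, leaving global convergence and the practical choice of weights for future work. Ref. [5] treats smooth trajectories by kernel smoothing. These methods regard motion as an error, so they need slow change and are biased even on noiseless data. Subspace tracking with missing entries [6] also needs slow or infrequent change, and it spends new samples at every time step.

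A second line of work models the dynamics. Outputs of a linear system of order $d$ satisfy a linear recurrence, so their Hankel matrix has rank at most $d$. This leads to Hankel completion for one channel [7] and for many channels [8, 9, 10]. A matrix sequence has $n^2$ channels, one for each entry. These methods do not use the rank of the frames, and so they need order $n^2d$ samples.

Spatial and temporal structure have been combined in special cases. Ref. [11] assumes a fixed subspace and a known frequency band. In Ref. [12] the frames are powers of one low-rank operator. Transform-based tensor completion [13] assumes that the Fourier coefficient matrices have low rank. When both subspaces move, those coefficient matrices can have full rank (Example 1). Moreover, adding two convex penalties generally does no better than using the better one alone [14]. To our knowledge, no earlier polynomial-time guarantee for this class of sequences goes below order $\min(nrT,n^2d)$ samples.

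This paper shows that $\widetilde O(\mu rnd)$ samples suffice in polynomial time, and that this is optimal up to logarithmic factors even if the recurrence is known. The guarantee holds for the output of the algorithm, with corruptions and noise present. When $T$ and $n$ are large enough, most frames and most channels contain no sample at all.

The algorithm borrows several devices. These are fresh samples in each round [15, 16], row and column quantiles for outliers [17], Cadzow's Hankel truncation [18], filters obtained from projectors onto shift-invariant spaces [19, 20], debiased Gram matrices [21], a factorization norm related to the local max norm [22], and median selection in a metric space [23]. The new element is a contraction argument that couples the two structures. Incoherence keeps the error spread over many channels. This lets a temporal filter be learned from the few pairs of samples that share a channel. The filter then reveals the moving subspaces, which restore the spread at a smaller scale.

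Section 2 describes the model, Section 3 states the results, and Section 4 gives the algorithm. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Model and Proposed Method

Let $L=(L_1,\dots,L_T)$ be a sequence of real $n\times n$ matrices, which we call an array. We write $L_{ijt}$ for an entry and $\|L\|_\infty$ for the largest absolute entry. The *channel* $L_{ij}$, the *row slice* $L_{i:}$ and the *column slice* $L_{:j}$ are the time series of an entry, a row and a column.

We observe $m$ independent samples. Each consists of a uniformly random pair $(i,j)$, an independent time $t$ with law $\pi$, and the value

$$y=L_{ijt}+S_{ijt}+z. \tag{1}$$

The corruption array $S$ is fixed before sampling. Its support is unknown and its values are arbitrary. The term $z$ is noise.

Fix $\varepsilon\in(0,1/2]$, and put $\ell=\ln(4nT/\varepsilon)$ and $K=\lceil\log_2(2/\varepsilon)\rceil$. We treat two sampling designs. Each has an integer $h$, weights $v_t\le h$, and time windows $\mathcal I_0\supseteq\dots\supseteq\mathcal I_K$.

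- **Uniform design.** Fix $\zeta\in(0,1/4]$. Let $h=1+\lfloor\zeta T/K\rfloor$, $v_t=h$, and $\mathcal I_k=\{1+k(h-1),\dots,T-k(h-1)\}$.
- **Edge-weighted design.** Let $h=\lceil T/2\rceil$, $v_t=\min(t,T+1-t)$, and $\mathcal I_k=\{1,\dots,T\}$.

In both cases set

$$\Lambda=\sum_{t=1}^T\frac1{v_t},\qquad \pi_t=\frac1{\Lambda v_t},\qquad W=\sum_{t=1}^Tv_t,\qquad \mathcal I=\mathcal I_K .$$

The uniform design samples all frames at the same rate, as in [3, 4]. It has $\Lambda\le K/\zeta$, and $\mathcal I$ omits at most $\zeta T$ frames at each end. The edge-weighted design follows the leverage bounds for sums of exponentials [24]. It has $\Lambda\le2\ln(eT)$, and $\mathcal I$ contains every frame, including the most recent one. Both designs satisfy $W\ge h^2$ and $\sum_{t\in\mathcal I}v_t\ge W/2$.

We measure an estimate by its root mean square error per entry,

$$\operatorname{err}(\hat L)=\left(\frac{\sum_{t\in\mathcal I}v_t\|\hat L_t-L_t\|_F^2}{n^2\sum_{t\in\mathcal I}v_t}\right)^{1/2}. \tag{2}$$

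Like [3, 4], our method estimates a frame from a weighted combination of observations at other times. Here, however, the weights are signed and are learned from the data, so they can follow fast motion. Among $nrd$ samples, about $(rd)^2$ pairs fall in a common channel. These pairs determine the weights well enough to halve the error, and the procedure is then repeated on the residual.

## 3 Results: Theoretical

### 3.1 Assumptions

Let $1\le d\le T$, $\mu\ge1$ and $\nu=\mu r/n\le1$.

- **(a)** Every $L_t$ has rank at most $r$. The orthogonal projectors $P_t^*$ and $Q_t^*$ onto its column and row spaces have diagonal entries at most $\nu$. Also $\|L\|_\infty\le\alpha$.
- **(b)** There are an array $L^\circ$ with $\|L-L^\circ\|_\infty\le\eta$ and a nonzero real vector $(c_0,\dots,c_d)$ such that
$$\sum_{k=0}^dc_kL^\circ_{t+k}=0\qquad(1\le t\le T-d). \tag{3}$$
- **(c)** Given the position of a sample, its noise has mean zero and satisfies $|z|\le\sigma$.

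Equation (3) covers sums of $d$ complex exponentials with arbitrary frequencies and damping, polynomial trends, and periodic motion. The coefficients $c_k$ are unknown.

Let $f_{ij}=\sum_{t:S_{ijt}\ne0}\pi_t$ be the probability that a sample from channel $(i,j)$ is corrupted. The *corruption level* $f$ is a number such that

$$\text{every row average and every column average of }\ \big(f_{ij}+d\Lambda f_{ij}^2\big)\ \text{ is at most }f. \tag{4}$$

The algorithm is given the upper bounds $\mu r,d,\alpha,\eta,\sigma$ and $f$.

**Example 1.** Let $n$ be even, and let $x_1,\dots,x_{n/2}$ range over all of $\{0,\dots,k-1\}$. Let block $(i,j)$ of $L_t$ be the $2\times2$ rotation by the angle $(x_i-x_j)\omega t$, for a generic $\omega$. Then (a) and (b) hold with $r=2$, $\mu=1$, $d=2k-1$ and $\eta=0$. The coefficient matrix of $e^{\mathrm ip\omega t}$ has rank $2(k-|p|)$, and these ranks sum to $2k^2$. For $k=n/2$, the coefficient at frequency zero is the identity. Thus low rank in each frame does not imply low rank in each mode.

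### 3.2 Recovery Guarantee

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Assume (a)–(c), use either design, and put $m_*=\mu rnd\,\Lambda\,\ell^{7/2}$. If*

$$m\ge Cm_*\qquad\text{and}\qquad f\le\frac{c}{\mu rd\Lambda}, \tag{5}$$

*then with probability at least $1-\varepsilon$ the output of Algorithm 1 satisfies*

$$\operatorname{err}(\hat L)\le\varepsilon\alpha+C\left(\eta+\sigma\sqrt{\frac{m_*}{m}}+\sigma\sqrt{\Lambda f}\right). \tag{6}$$

*The algorithm uses a number of arithmetic operations polynomial in $n,T,m$ and $\log(1/\varepsilon)$.*

Every entry error on $\mathcal I$ is at most $nT\operatorname{err}(\hat L)$. Applying the theorem with $\varepsilon/(nT)$ in place of $\varepsilon$ gives the following statement. For the uniform design, its constants depend on $\zeta$.

**Corollary 1.** *Let $\eta=\sigma=0$. Suppose the row and column averages of $f_{ij}+d\ell f_{ij}^2$ are at most $c/(\mu rd\ell)$. Then $C\mu rnd\,\ell^{9/2}$ samples suffice to recover every entry to within $\varepsilon\alpha$, in polynomial time and with probability at least $1-\varepsilon$. This covers all frames under the edge-weighted design, and all but the first and last $\zeta T$ frames under the uniform design.*

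**The role of $T$.** The horizon enters the sample size only through logarithms. The uniform design cannot cover the ends: an array that vanishes for $t<T$ satisfies (3), whatever its last frame is.

**The role of the corruptions.** Their magnitude does not appear in (6), and they cause no error floor when $\sigma=0$. If all $f_{ij}\le1/(d\Lambda)$, then (5) allows a fraction of order $1/(\mu rd\Lambda)$ of every row slice and column slice to be corrupted. Entire frames may be destroyed. Condition (5) also allows any pattern with at most $cn/(2\mu rd^2\Lambda^2)$ corruptions in each row and column of each frame. This includes permanently damaged sensors.

**The role of the noise.** For bounded $\mu$, the term $\sigma\sqrt{m_*/m}$ is the parametric rate for $nrd$ unknowns, up to logarithms. Gaussian noise reduces to (c) by truncation, at the cost of another logarithm.

**The role of $\eta$.** Polynomials of degree less than $d$ satisfy (3). By Jackson's theorem, (b) therefore always holds with $\eta=O(\max_{|t-s|\le\lceil T/d\rceil}\|L_t-L_s\|_\infty)$. So Theorem 1 also gives a polynomial-time guarantee for slow drift, including the random walk model of [3, 4].

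### 3.3 Limits of Recovery

**Theorem 2.** *Let $n/(\mu r)$ be an integer, $T\ge2d$ and $\eta=\sigma=0$. Use either design. Say that an estimator fails if some entry on $\mathcal I$ has error at least $\alpha$. The following hold for every estimator, even one that knows the recurrence.*

*(i) If $m\le\mu rnd/2$, it fails with probability at least $1/4$ on some instance of (a)–(c) without corruptions.*

*(ii) For every $m$, it fails with probability at least $1/2$ on some instance in which the row and column averages of $f_{ij}$ are at most $1/(\mu rd)$ and (4) holds with $f=(1+\Lambda)/(\mu rd)$.*

Hence both conditions in (5) are optimal up to logarithmic factors. The next statement is an elementary version, for our sampling model, of the barrier in [14]. It uses the multichannel Hankel matrix $\mathcal HA$ of an array $A$, defined in Section 4.

**Proposition 1.** *Let $L$ be the all-ones array, so that $\mu=r=d=1$, and let any $m<\min(nT,n^2)$ entries be observed exactly. Then $L$ minimizes no nonzero nonnegative combination of $\sum_t\|A_t\|_*$ and $\|\mathcal HA\|_*$ among arrays $A$ that agree with the observations.*

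For this array, Corollary 1 needs only $\widetilde O(n)$ samples.

## 4 Algorithm for Matrix Completion with Unknown Dynamics

### 4.1 Building Blocks

Each round works on a window of $T'\ge2h-1$ consecutive times. In defining the operators below, we number these times $1,\dots,T'$.

**Hankel operators.** Let $J_t$ be the $h\times(T'-h+1)$ matrix with ones at the positions $(a,b)$ with $a+b-1=t$, and zeros elsewhere. It has spectral norm one and contains $w_t=\min(t,h,T'+1-t)$ ones. In both designs, $w\le v$ on the window.

For a scalar sequence $x$, put $\mathcal Hx=\sum_tx_tJ_t$ and $(\mathcal H^\dagger M)_t=\langle J_t,M\rangle/w_t$. For a slice or an array, $\mathcal H$ places the matrices of its channels side by side, and $\mathcal H^\dagger$ acts block by block. Define

$$\operatorname{Cad}(x)=\mathcal H^\dagger[\mathcal Hx]_d,$$

where $[\cdot]_d$ is a best approximation of rank at most $d$ in Frobenius norm.

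**Weighted norms.** For positive weights $u$, let $\|A\|_u^2=\sum_tu_t\|A_t\|_F^2$, and use the same notation for slices and channels. Put

$$\|A\|_{\mathrm{row},u}=\max\Big(\|A\|_u,\ \nu^{-1/2}\max_i\|A_{i:}\|_u\Big),$$

and define $\|A\|_{\mathrm{col},u}$ in the same way with column slices.

**Relaxed projectors.** Let $\mathcal P$ be the convex set of sequences $(P_t)$ of symmetric matrices with $0\preceq P_t\preceq I$ and all diagonal entries at most $\nu$. Products of arrays are taken frame by frame. By (a), $P^*,Q^*\in\mathcal P$.

**A factorization norm.** Let $\phi(Z)=\min\{\|U\|_{2,\infty}\|V\|_F:Z=UV\}$, where $\|U\|_{2,\infty}$ is the largest row norm. This is a norm. We have $\phi(Z)\le s$ exactly when some positive semidefinite matrix $\begin{pmatrix}M&Z\\Z^\top&M'\end{pmatrix}$ has $\max_iM_{ii}\le s$ and $\operatorname{tr}M'\le s$. Put

$$\Phi(Z)=\max(\phi(Z),\phi(Z^\top)),\qquad \Phi_w(A)^2=\sum_tw_t\Phi(A_t)^2.$$

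**Median selection.** Given finitely many candidates, find for each the smallest $\|\cdot\|_w$-ball centered at it that contains more than half of the candidates. The operator $\operatorname{Med}$ returns a candidate whose ball is smallest.

### 4.2 The Iteration

Let $\xi\le1/10$ be a small absolute constant, fixed in Appendix B. Set

$$\gamma=\Big(\frac\xi{16}\Big)^2,\quad \beta=\frac\gamma{\nu d},\quad k_0=\lceil24\ell\rceil,\quad \kappa=\frac{m}{2K(5k_0+1)n^2\Lambda},\quad q=\frac{\nu d\ell^{3/2}}\kappa,$$

$$\delta_k=n\sqrt W\max\Big(2^{-k}\alpha,\ \xi^{-1}\big(\eta+2\sigma\sqrt{\Lambda f}+2\sigma\sqrt q\big)\Big). \tag{7}$$

Split the samples into $K(5k_0+1)$ batches whose sizes are independent Poisson variables of mean $n^2\Lambda\kappa$. The algorithm aborts if the samples run out. Each batch is used once, and its samples outside the current window are ignored.

Given an estimate $X$ and thresholds $\tau_{ij}$, a fresh batch defines a *surrogate* array

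$$Y_{ijt}=X_{ijt}+\frac{v_t}\kappa\sum_{y\text{ sampled at }(i,j,t)}\operatorname{clip}\Big(y-X_{ijt};\ \sigma+\frac{\tau_{ij}}{v_t}\Big), \tag{8}$$

where $\operatorname{clip}(x;b)$ is the point of $[-b,b]$ nearest to $x$.

**Algorithm 1.** Start from $X=0$. For $k=0,\dots,K-1$, perform the following steps on the window $\mathcal I_k$ with $\delta=\delta_k$.

1. **Thresholds.** Give each sample of a fresh batch the score $\rho=v_t(|y-X_{ijt}|-\sigma)_+$. Let $\tau_i$ be the $\lceil\kappa\beta\rceil$-th largest score in row slice $i$, or zero if there are fewer samples. Define $\tau'_j$ likewise for column slice $j$. Put $\bar\tau=2\nu\sqrt d\,\delta$ and $\tau_{ij}=\min(\bar\tau,\max(\tau_i,\tau_j'))$.

2. **Constraint set.** Let $P^0,Q^0\in\mathcal P$ minimize $\|(I-P^0)X\|_w$ and $\|X(I-Q^0)\|_w$. Put $\mathcal M(A)=(I-P^0)A(I-Q^0)$ and $\mathcal K=\{A:\Phi_w(\mathcal M(A))\le6\sqrt\nu\,\delta\}$.

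3. **Temporal weights.** Draw three surrogates $Y^{(1)},Y^{(2)},Y^{(3)}$. Let $\Pi$ project onto eigenvectors for the $\min(d,h)$ largest eigenvalues of the symmetric part of $\mathcal HY^{(1)}(\mathcal HY^{(2)})^\top$. Project $G=\mathcal H^\dagger(\Pi\,\mathcal HY^{(3)})$ onto $\mathcal K$ in the norm $\|\cdot\|_w$. Do this $k_0$ times independently, and let $F$ be the Med of the results.

4. **Rows.** Let $Q\in\mathcal P$ minimize $\|F(I-Q)\|_w$. Draw $k_0$ surrogates $Y$. For each $i$, let $R_{i:}$ be the Med of the candidates $\operatorname{Cad}((YQ)_{i:})$.

5. **Columns.** Let $P\in\mathcal P$ minimize $\|(I-P)R\|_{\mathrm{row},w}$. Draw $k_0$ surrogates $Y$. For each $j$, let $R'_{:j}$ be the Med of the candidates $\operatorname{Cad}((PY)_{:j})$.

6. **Update.** Replace $X$ by the array $X^+$ with channels $X^+_{ij}=\operatorname{Cad}((PR')_{ij})$.

Return $\hat L=X$ on $\mathcal I$.

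The costly steps are spectral decompositions and semidefinite programs of size polynomial in $n$ and $T$. The proofs are written for exact solutions. Solving the minimizations over $\mathcal P$ to additive error $\xi\delta$, and the projection onto $\mathcal K$ to distance $\xi\delta$, changes only absolute constants. Hence the running time is polynomial.

## 5 Conclusion and Discussion

Up to logarithmic factors, a sequence of low-rank matrices with unknown linear dynamics of order $d$ costs as many samples as $d$ static completion problems. This holds for arbitrarily fast motion, with a near-optimal level of corruption, and in polynomial time.

Several questions remain. The logarithmic factors are unlikely to be sharp, and sample splitting makes the sample size depend on $\log(1/\varepsilon)$. The corruptions must be fixed before the samples are drawn. Finally, the algorithm processes a whole window by semidefinite programming, and a fast online version would be needed for large data.

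## Appendix A: Notations and Basic Facts

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$ that does not depend on $\xi$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. Let $\|A\|_{\sharp,u}=\max(\|A\|_{\mathrm{row},u},\|A\|_{\mathrm{col},u})$.

**The norm that contracts.** A pair of nonnegative vectors $a,b\in\mathbb R^n$ has *size at most $\delta$* if $\|a\|_2,\|b\|_2\le\delta$ and $\|a\|_\infty,\|b\|_\infty\le\sqrt\nu\,\delta$. Let $\|A\|_{\star,u}$ be the least size of a pair such that, for all $i,j,t$,

$$\begin{gathered}\|A_{i:}\|_u\le a_i,\qquad\|A_{:j}\|_u\le b_j,\\ \|A_{ij}\|_u\le\sqrt\nu\,(a_i+b_j),\qquad u_t|A_{ijt}|\le\sqrt{\nu d}\,(a_i+b_j).\end{gathered} \tag{9}$$

This is a norm, and it dominates $\|A\|_{\sharp,u}$. It does not increase when the weights decrease or the window shrinks. Take $a_i=b_j=\sqrt{nW}\|A\|_\infty$, and use $\nu\ge1/n$ and $W\ge h^2$. This gives

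$$\|A\|_{\star,v}\le n\sqrt W\,\|A\|_\infty. \tag{10}$$

**Variance profiles.** For a nonnegative $n\times n$ matrix $s$, put

$$[s]=\max\Big(\sum_{i,j}s_{ij},\ \ \nu^{-1}\max_i\sum_js_{ij},\ \ \nu^{-1}\max_j\sum_is_{ij},\ \ \nu^{-1}\|s\|_F\Big).$$

This quantity is monotone and subadditive. The *profile* of a random array $N$ is the matrix $s_{ij}=\sum_t\operatorname{Var}(N_{ijt})$.

**Hankel facts.** We have $\mathcal H^\dagger\mathcal Hx=x$, $\|\mathcal Hx\|_F=\|x\|_w$ and $\|\mathcal H^\dagger M\|_w\le\|M\|_F$. If $h>d$, the $h-d$ shifts of $(c_0,\dots,c_d)$ are linearly independent left null vectors of $\mathcal HL^\circ$. So $\mathcal HL^\circ$ always has rank at most $d$, and the same holds for its slices and channels.

**Projector facts.** If $P\in\mathcal P$, every row and column of $P_t$ has squared norm $(P_t^2)_{ii}\le\nu$. Hence

$$\|(PA)_{i:}\|_w\le\sqrt\nu\|A\|_w,\qquad\|(PA)_{ij}\|_w\le\sqrt\nu\|A_{:j}\|_w,\qquad\|(PA)_{:j}\|_w\le\|A_{:j}\|_w. \tag{11}$$

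The transposed statements hold for multiplication on the right.

## Appendix B: Proof of Theorem 1

The proof rests on two lemmas about one round, with all earlier rounds held fixed. The first says that clipping turns corrupted samples into nearly unbiased observations.

**Lemma 1.** *Suppose $\|X-L\|_{\star,v}\le\delta$ and $f\le\gamma^2/(\mu rd\Lambda)$. With probability at least $1-4ne^{-\kappa\beta/6}$ over Step 1, the following holds. The surrogates are independent copies of $L+B+N$, where $B$ is fixed, $N$ has independent centered entries with profile $s$, and*

$$\|B\|_{\sharp,v}\le8\sqrt\gamma\,\delta+n\sqrt W\sigma\sqrt{\Lambda f},\qquad[s]\le\frac{10\delta^2+2n^2W\sigma^2}\kappa.$$

The second says that such observations reduce the error.

**Lemma 2.** *Suppose the surrogates are independent copies of $L+B+N$, where $B$ is fixed and $N$ has independent centered entries with profile $s$. Put $\theta^2=[s]$, and assume*

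$$\|X-L\|_w\le\delta,\quad\|B\|_{\sharp,w}\le\xi\delta,\quad\|L-L^\circ\|_{\star,w}\le\xi\delta,\quad\nu d\ell^{3/2}\theta^2\le\xi^2\delta^2. \tag{12}$$

*Then, with probability at least $1-(2n+1)e^{-k_0/8}$, Steps 2–6 give $\|X^+-L\|_{\star,w}\le C_0\sqrt\xi\,\delta$. Here $C_0$ is an absolute constant independent of $\xi$.*

Fix $\xi\le1/10$ with $C_0\sqrt\xi\le1/2$, and take $c=\gamma^2$. Since $K,k_0\lesssim\ell$, we have $q\lesssim m_*/m$. If the constant $C$ in (5) is large enough, then

$$q\le\xi^2/20,\qquad\kappa\beta=\gamma\ell^{3/2}/q\ge18\ell,\qquad m\ge18\ell.$$

Extend the samples to an infinite independent sequence. The total batch size is Poisson with mean $m/2$, so it exceeds $m$ with probability at most $e^{-m/6}$. In the extended experiment the batches are independent. Within a batch, the numbers of samples at the positions $(i,j,t)$ are independent Poisson variables with means $\kappa/v_t$.

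We show by induction that, after $k$ rounds, $\|X-L\|_{\star,v}\le\delta_k$ on $\mathcal I_k$. For $k=0$ this follows from (10).

Assume it for some $k<K$, and put $\delta=\delta_k$. The window has at least $2h-1$ elements; for the uniform design this follows from $2K(h-1)\le T/2$. Lemma 1, (7) and (10) give

$$\|B\|_{\sharp,v}\le\tfrac12\xi\delta+\tfrac12\xi\delta,\qquad\|L-L^\circ\|_{\star,v}\le n\sqrt W\eta\le\xi\delta,$$

$$\nu d\ell^{3/2}[s]\le10q\delta^2+2qn^2W\sigma^2\le\xi^2\delta^2.$$

Since $w\le v$, condition (12) holds. Lemma 2 gives $\|X^+-L\|_{\star,w}\le\delta_k/2\le\delta_{k+1}$. In both designs $w=v$ on $\mathcal I_{k+1}$, which completes the induction.

The total failure probability is at most $(7nK+1)e^{-3\ell}\le\varepsilon$. Finally, $\operatorname{err}(\hat L)\le\sqrt2\,\delta_K/(n\sqrt W)$, and (7) gives (6). ∎

## Appendix C: Proof of Lemma 1

Put $E=L-X$, and let $(a,b)$ be a pair of size at most $\delta$ that satisfies (9) for $E$ with weights $v$. Call a position *clean* if $S_{ijt}=0$. A sample at a clean position has score

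$$\rho\le v_t|E_{ijt}|\le\bar\tau. \tag{13}$$

Let $g_{ij}$ be the sum of $1/v_t$ over the corrupted times of channel $(i,j)$ in the window. Then $g_{ij}\le\Lambda f_{ij}$. By (4),

$$\sum_j(g_{ij}+dg_{ij}^2)\le n\Lambda f\le\gamma\beta. \tag{14}$$

Every statement about rows in this appendix also holds for columns.

**Thresholds.** Define the *mass* of a set of possible samples as the expected number of samples of a batch that fall in it, divided by $\kappa$. A single position has mass $1/v_t$. Let $\psi_i(\tau)$ be the mass of the samples in row slice $i$ with $\rho>\tau$. This function is nonincreasing and right-continuous. Put

$$\tau^-=\inf\{\tau\ge0:\psi_i(\tau)\le4\beta\},\qquad\tau^+=\inf\{\tau\ge0:\psi_i(\tau)\le\beta/2\}.$$

Within the slice, the set $\{\rho>\tau^+\}$ has mass at most $\beta/2$. If $\tau^->0$, the set $\{\rho\ge\tau^-\}$ has mass at least $4\beta$. Poisson tail bounds therefore give $\tau^-\le\tau_i\le\tau^+$ with probability at least $1-2e^{-\kappa\beta/6}$. Fix thresholds for which this holds in all rows and columns.

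Then $\psi_i(\tau_i)\le4\beta$. Also, if $\tau_i>0$, the set $\{\rho\ge\tau_i\}$ has mass at least $\beta/2$. By (13) and (14), the clean positions of the slice with $v_t|E_{ijt}|\ge\tau_i$ then have mass at least $\beta/4$. Hence $a_i^2\ge\|E_{i:}\|_v^2\ge\beta\tau_i^2/4$. Summing over rows and columns gives

$$\sum_i\tau_i^2+\sum_j\tau_j'^2\le8\delta^2/\beta. \tag{15}$$

**Bias.** Let $D_{ijt}$ be the clipped residual of one sample at $(i,j,t)$. The sums in (8) are independent compound Poisson variables. So

$$B_{ijt}=\mathbb ED_{ijt}-E_{ijt},\qquad\operatorname{Var}(N_{ijt})=\frac{v_t}\kappa\,\mathbb ED_{ijt}^2.$$

At a clean position, let $p_{ijt}$ be the probability that a sample there has $\rho>\tau_{ij}$. Clipping acts only on this event, and it changes the residual by at most $|E_{ijt}|$. By (13), the event forces $\rho>\max(\tau_i,\tau'_j)$. At a corrupted position, put $p_{ijt}=1$. Then

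$$\sum_{j,t}\frac{p_{ijt}}{v_t}\le\psi_i(\tau_i)+\gamma\beta\le5\beta,$$

$$|B_{ijt}|\le p_{ijt}|E_{ijt}|+\frac{\tau_{ij}}{v_t}\mathbf 1\{S_{ijt}\ne0\}+\sigma\mathbf 1\{S_{ijt}\ne0\}.$$

Call the three arrays on the right $B^{(1)},B^{(2)},B^{(3)}$. By (9) and (13),

$$\|B^{(1)}\|_v^2\le\sum_{i,j,t}\frac{p_{ijt}}{v_t}\,2\nu d(a_i^2+b_j^2)\le20\gamma\delta^2,\qquad\|B^{(1)}_{i:}\|_v^2\le5\beta\bar\tau^2=20\gamma\nu\delta^2.$$

By (14), (15) and $\tau_{ij}^2\le\tau_i^2+\tau_j'^2$,

$$\|B^{(2)}\|_v^2=\sum_{i,j}g_{ij}\tau_{ij}^2\le8\gamma\delta^2,\qquad\|B^{(2)}_{i:}\|_v^2=\sum_jg_{ij}\tau_{ij}^2\le\gamma\beta\bar\tau^2=4\gamma^2\nu\delta^2. \tag{16}$$

Since $v_t\le W/v_t$, (14) gives $\|B^{(3)}_{i:}\|_v^2\le\sigma^2Wn\Lambda f$. As $\nu\ge1/n$, it follows that $\|B^{(3)}\|_{\sharp,v}\le n\sqrt W\sigma\sqrt{\Lambda f}$. Adding the three bounds proves the claim about $B$.

**Variance.** At clean positions $|D_{ijt}|\le|E_{ijt}|+\sigma$, and at corrupted positions $|D_{ijt}|\le\sigma+\tau_{ij}/v_t$. With $e_{ij}=\|E_{ij}\|_v^2$, this gives

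$$\kappa s_{ij}\le2e_{ij}+2g_{ij}\tau_{ij}^2+2\sigma^2W.$$

The matrix $e$ has total sum at most $\delta^2$, row and column sums at most $\nu\delta^2$, and entries at most $4\nu^2\delta^2$. Hence $[e]\le2\delta^2$.

For the second term, (14) and (15) give

$$\sum_{i,j}g_{ij}^2\tau_{ij}^4\le\bar\tau^2\cdot\frac{\gamma\beta}d\cdot\frac{8\delta^2}\beta=32\gamma\nu^2\delta^4.$$

Together with (16), this shows $[(g_{ij}\tau_{ij}^2)]\le3\delta^2$. The constant matrix with entries $\sigma^2W$ has $[\,\cdot\,]\le n^2\sigma^2W$. Subadditivity finishes the proof. ∎

## Appendix D: Proof of Lemma 2

All array norms in this appendix use the weights $w$. Lemmas 3–7 are stated and proved in Appendix F.

### D.1 The Temporal Weights

Consider one repetition of Step 3. Let $\Pi_0$ be a fixed orthogonal projector of rank $\min(d,h)$ whose range contains that of $\mathcal HL^\circ$. Put

$$H=\mathcal H(L+B),\qquad H_0=\Pi_0H,\qquad H_1=H-H_0,\qquad x=\|(I-\Pi)H\|_F.$$

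By (12), $\|H_1\|_F\le2\xi\delta$. Let $M_k=\mathcal HN^{(k)}$, where $N^{(k)}$ is the noise in $Y^{(k)}$. Put $M=M_1+M_2$ and $\Delta=\Pi-\Pi_0$.

The choice of $\Pi$ gives $\operatorname{tr}\big(\Delta(H+M_1)(H+M_2)^\top\big)\ge0$. Also $\operatorname{tr}(\Delta HH^\top)=\|H_1\|_F^2-x^2$. Therefore

$$x^2\le\|H_1\|_F^2+\langle\Delta H_0,M\rangle+\langle\Delta,MH_1^\top\rangle+\operatorname{tr}(\Delta M_1M_2^\top).$$

Let the rows of $O$ be an orthonormal basis of the row space of $H_0$, so that $\|O\|_F^2\le d$. The matrix $\Delta H_0=-(I-\Pi)H_0$ has its rows in this space, and its Frobenius norm is at most $x+\|H_1\|_F$. Moreover $\|\Delta\|_F\le\sqrt{2d}$ and $\|\Delta\|_*\le2d$. So

$$x^2\le\|H_1\|_F^2+(x+\|H_1\|_F)\|MO^\top\|_F+\sqrt{2d}\,\|MH_1^\top\|_F+2d\,\|M_1M_2^\top\|. \tag{17}$$

Let $A$ be any fixed matrix with the same number of columns as $H$, split into blocks $A_{ij}$ by channel. Then $M_1A^\top=\sum_{i,j,t}N^{(1)}_{ijt}J_tA_{ij}^\top$, and independence gives

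$$\mathbb E\|MA^\top\|_F^2\le2\max_{i,j}s_{ij}\,\|A\|_F^2\le2\nu\theta^2\|A\|_F^2. \tag{18}$$

The last term of (17) is where the spread of the error over many channels is used. The product

$$M_1M_2^\top=\sum_{i,j}\mathcal HN^{(1)}_{ij}\,(\mathcal HN^{(2)}_{ij})^\top$$

is a sum of independent centered matrices, and the two factors of each summand are independent. Lemma 3 gives $\mathbb E\|\mathcal HN_{ij}\|^2\lesssim\ell s_{ij}$. A second application of Lemma 3 gives

$$\mathbb E\|M_1M_2^\top\|^2\lesssim\ell^3\sum_{i,j}s_{ij}^2\le\ell^3\nu^2\theta^4. \tag{19}$$

In (17), use $x\|MO^\top\|_F\le\frac12x^2+\frac12\|MO^\top\|_F^2$ and take expectations. By (18), (19) and (12),

$$\mathbb Ex^2\lesssim\xi^2\delta^2+\nu d\ell^{3/2}\theta^2\lesssim\xi^2\delta^2.$$

Now write $G=L+B'+N'$, where $B'=B-\mathcal H^\dagger((I-\Pi)H)$ and $N'=\mathcal H^\dagger(\Pi M_3)$. The filter acts on each channel separately. So, given $\Pi$, every frame of $N'$ has independent centered entries. We have

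$$\mathbb E\|B'\|_w^2\lesssim\xi^2\delta^2,\qquad\mathbb E\big(\|N'\|_w^2\mid\Pi\big)\le\sum_{i,j,t}\operatorname{Var}(N_{ijt})\|\Pi J_t\|_F^2\le d\theta^2. \tag{20}$$

### D.2 The Projection

Factor

$$\mathcal M(L)_t=\big[(I-P_t^0)P_t^*\big]\,\big[L_t(I-Q_t^0)\big].$$

The rows of the first factor have norm at most $2\sqrt\nu$. The transpose has an analogous factorization. By Lemma 6,

$$\Phi_w(\mathcal M(L))^2\le4\nu\big(\|L(I-Q^0)\|_w^2+\|(I-P^0)L\|_w^2\big)\le32\nu\delta^2.$$

Thus $L\in\mathcal K$.

Let $\tilde F$ be the projection of $G$ onto $\mathcal K$. Then $\|\tilde F-L\|_w^2\le\langle G-L,\tilde F-L\rangle_w$. The map $\mathcal M$ is self-adjoint, and $\Phi_w(\mathcal M(\tilde F-L))\le12\sqrt\nu\,\delta$. Writing $\Phi^*$ for the dual norm of $\Phi$, we obtain

$$\|\tilde F-L\|_w^2\le\big(\|B'\|_w+\|N'-\mathcal M(N')\|_w\big)\|\tilde F-L\|_w+12\sqrt\nu\,\delta\Big(\sum_tw_t\Phi^*(N'_t)^2\Big)^{1/2}.$$

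We have $N'-\mathcal M(N')=P^0N'+(I-P^0)N'Q^0$. The rows and columns of $P^0_t$ and $Q^0_t$ have squared norm at most $\nu$. Conditional independence and (20) therefore give $\mathbb E\|N'-\mathcal M(N')\|_w^2\le4\nu d\theta^2$. Lemma 4, applied given $\Pi$, gives $\mathbb E\sum_tw_t\Phi^*(N_t')^2\lesssim\ell d\theta^2$. Hence

$$\mathbb E\|\tilde F-L\|_w^2\lesssim\xi^2\delta^2+\nu d\theta^2+\delta\theta\sqrt{\nu d\ell}\lesssim\xi\delta^2.$$

By Lemma 7, $\|F-L\|_w\lesssim\sqrt\xi\,\delta$ with probability at least $1-e^{-k_0/8}$. Fix such an $F$.

### D.3 Rows and Columns

The error is now small in total, but it may be concentrated on a few rows or channels. Steps 4–6 spread it again.

By Lemma 6, $\|L(I-Q)\|_w\lesssim\sqrt\xi\,\delta$. Since $L=P^*L$, (11) gives the same bound in the row norm. For a fresh surrogate, write

$$YQ=L^\circ+A+NQ,\qquad A=(L-L^\circ)-L(I-Q)+BQ.$$

Then $\|A\|_{\mathrm{row}}\lesssim\sqrt\xi\,\delta$.

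Fix $i$, and let $z_t$ be row $i$ of $N_tQ_t$. The vectors $z_t$ are independent and centered, and $\sum_t\mathbb E\|z_t\|_2^2\le\nu\sum_js_{ij}$. The Hankel matrix of this slice is $\sum_tz_t\otimes J_t$, and $\|z_t\otimes J_t\|=\|z_t\|_2$. Lemmas 3 and 5 give

$$\mathbb E\|\operatorname{Cad}((YQ)_{i:})-L^\circ_{i:}\|_w^2\lesssim\|A_{i:}\|_w^2+\nu d\ell\sum_js_{ij}.$$

By Lemma 7, with probability at least $1-ne^{-k_0/8}$, the same bound holds up to a constant for $\|R_{i:}-L^\circ_{i:}\|_w^2$, for all $i$. Take the sum and the maximum over $i$, and use (12). This gives

$$\|R-L\|_{\mathrm{row}}\lesssim\sqrt\xi\,\delta.$$

Fix such an $R$, and put $Z=(I-P)L$. Lemma 6 gives $\|Z\|_{\mathrm{row}}\lesssim\sqrt\xi\,\delta$. Since $Z=ZQ^*$, we also have $\|Z\|_{\mathrm{col}}=\|Z\|_w$. The preceding argument, transposed, now applies to $PY$. With probability at least $1-ne^{-k_0/8}$, the array $A'=R'-L$ satisfies

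$$\|A'\|_{\mathrm{col}}\lesssim\sqrt\xi\,\delta.$$

### D.4 The Update

Let $E'=PR'-L=PA'-Z$. By (11) and $Z=ZQ^*$,

$$\|E'\|_\sharp\le\|A'\|_{\mathrm{col}}+\|Z\|_{\mathrm{row}},\qquad\|E'_{ij}\|_w\le\sqrt\nu\,\big(\|Z_{i:}\|_w+\|A'_{:j}\|_w\big).$$

Hence the first three inequalities of (9) hold for $E'$ with

$$a_i=\|E'_{i:}\|_w+\|Z_{i:}\|_w,\qquad b_j=\|E'_{:j}\|_w+\|A'_{:j}\|_w.$$

This pair has size $\lesssim\sqrt\xi\,\delta$. Add to it a pair of size at most $\xi\delta$ for $L-L^\circ$. The resulting pair satisfies the first three inequalities for $PR'-L^\circ$.

Lemma 5, applied to each channel, gives

$$\|(X^+-L^\circ)_{ij}\|_w\le2\|(PR'-L^\circ)_{ij}\|_w,\qquad w_t|(X^+-L^\circ)_{ijt}|\le2\sqrt{2d}\,\|(PR'-L^\circ)_{ij}\|_w.$$

So three times that pair satisfies all four inequalities of (9) for $X^+-L^\circ$. The triangle inequality gives $\|X^+-L\|_\star\lesssim\sqrt\xi\,\delta$. ∎

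## Appendix E: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Put $k=n/(\mu r)$. Let every $L_t$ have $r$ diagonal blocks of size $k\times k$ filled with $\alpha$, and zeros elsewhere. Choose a residue class modulo $d$ of $\pi$-probability at most $1/d$. Obtain $L'$ from $L$ by negating the first row at the times in this class.

Both arrays satisfy (a) and have period $d$, so they satisfy the same recurrence of order $d$. The window $\mathcal I$ contains at least $T/2\ge d$ consecutive times. Hence the arrays differ by $2\alpha$ in some entry on $\mathcal I$, and no output succeeds for both.

A sample meets a position where they differ with probability at most $k/(n^2d)=1/(\mu rnd)$. If $m\le\mu rnd/2$, the two laws of the data are within total variation distance $1/2$. This proves (i).

For (ii), the array $L$ with corruption $S=L'-L$ produces the same data as $L'$ without corruption. Here $f_{ij}\le1/d$ on $k$ channels of one row, and $f_{ij}=0$ elsewhere. This gives the stated corruption levels. ∎

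**Proof of Proposition 1.** Let $A$ equal one at the observed positions and zero elsewhere. Then

$$\sum_t\|A_t\|_*\le m<nT=\sum_t\|L_t\|_*.$$

For any $h\le(T+1)/2$,

$$\|\mathcal HA\|_*\le\sqrt h\,\|\mathcal HA\|_F\le h\sqrt m<nh\le n\sqrt{h(T-h+1)}=\|\mathcal HL\|_*.$$

So $A$ is feasible and is strictly better than $L$ for both penalties. ∎

## Appendix F: Auxiliary Lemmas

**Lemma 3.** *Let all matrices below have a common size, with both dimensions at most $nT$.*

*(i) For fixed matrices $M_k$ and independent random signs $\epsilon_k$,*

$$\mathbb E\Big\|\sum_k\epsilon_kM_k\Big\|^2\lesssim\ell V,\qquad V=\max\Big(\Big\|\sum_kM_kM_k^\top\Big\|,\Big\|\sum_kM_k^\top M_k\Big\|\Big).$$

*(ii) For independent centered random matrices $M_k$, $\ \mathbb E\|\sum_kM_k\|^2\lesssim\ell\sum_k\mathbb E\|M_k\|^2$.*

*Proof.* For $q_1\times q_2$ matrices, Theorem 4.1.1 of [25] states that $\Pr(\|\sum_k\epsilon_kM_k\|\ge x)\le(q_1+q_2)e^{-x^2/(2V)}$. Integrating gives (i). Symmetrization and $V\le\sum_k\|M_k\|^2$ give (ii). ∎

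The next lemma allows arbitrary variances. We need this because the filter can distribute the noise unevenly within a frame.

**Lemma 4.** *If an $n\times n$ matrix $N$ has independent centered entries, then $\mathbb E\Phi^*(N)^2\lesssim\ell\,\mathbb E\|N\|_F^2$.*

*Proof.* By symmetrization, it suffices to fix $N$ and bound $\mathbb E\Phi^*(\epsilon\circ N)^2$, where $\epsilon$ is a matrix of independent signs. Let $x_i$ and $y_j$ be the row and column norms of $N$. Write

$$\epsilon\circ N=\operatorname{diag}(x)\,\Xi_1+\Xi_2\operatorname{diag}(y).$$

Here $\Xi_1$ has entries $\epsilon_{ij}N_{ij}/x_i$ where $x_i\ge y_j$, and $\Xi_2$ has entries $\epsilon_{ij}N_{ij}/y_j$ where $x_i<y_j$. All other entries are zero, and $0/0=0$. Every row and column of $\Xi_1$ and $\Xi_2$ has norm at most one. Lemma 3(i) gives $\mathbb E\|\Xi_k\|^2\lesssim\ell$.

For $Z=UV$,

$$\langle\operatorname{diag}(x)\Xi_1,Z\rangle\le\|\Xi_1\|\,\|\operatorname{diag}(x)U\|_F\|V\|_F\le\|\Xi_1\|\,\|N\|_F\,\|U\|_{2,\infty}\|V\|_F.$$

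The second summand is bounded in the same way through $\phi(Z^\top)$. Thus $\Phi^*(\epsilon\circ N)\le(\|\Xi_1\|+\|\Xi_2\|)\|N\|_F$. ∎

**Lemma 5.** *Let $x^\circ,b,z$ be sequences with one or more channels, and suppose $\operatorname{rank}\mathcal Hx^\circ\le d$. Put $e=\operatorname{Cad}(x^\circ+b+z)-x^\circ$. Then*

$$\|e\|_w\le2\|b\|_w+2\sqrt{2d}\,\|\mathcal Hz\|.$$

*For one channel and $z=0$, we also have $w_t|e_t|\le2\sqrt{2d}\,\|b\|_w$ for all $t$.*

*Proof.* The matrix $\Delta=[\mathcal H(x^\circ+b+z)]_d-\mathcal Hx^\circ$ has rank at most $2d$, and $e=\mathcal H^\dagger\Delta$. Optimality of the truncation gives

$$\|\Delta\|_F^2\le2\langle\Delta,\mathcal H(b+z)\rangle\le2\|\Delta\|_F\big(\|b\|_w+\sqrt{2d}\,\|\mathcal Hz\|\big).$$

The first claim follows from $\|e\|_w\le\|\Delta\|_F$. The second follows from $w_t|e_t|=|\langle J_t,\Delta\rangle|\le\|\Delta\|_*\le\sqrt{2d}\,\|\Delta\|_F$. ∎

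**Lemma 6.** *If $P\in\mathcal P$ minimizes $\|(I-P)A\|_w$, then $\|(I-P)L\|_w\le2\|A-L\|_w$. The same holds for the norm $\|\cdot\|_{\mathrm{row},w}$ with constant $4$. The transposed statements hold for multiplication on the right.*

*Proof.* For every $P\in\mathcal P$, multiplication by $I-P$ has norm at most one for $\|\cdot\|_w$. By (11), it has norm at most two for the row norm. Since $P^*\in\mathcal P$ and $(I-P^*)L=0$, in either norm

$$\|(I-P)L\|\le\|(I-P^*)(A-L)\|+\|(I-P)(L-A)\|.\qquad∎$$

**Lemma 7** (see [23]). *Let $x_1,\dots,x_{k_0}$ be independent with $\mathbb E\|x_k-x\|_w^2\le b^2$. Then $\|\operatorname{Med}(x_1,\dots,x_{k_0})-x\|_w\le6b$ with probability at least $1-e^{-k_0/8}$.*

*Proof.* By Markov's and Hoeffding's inequalities, more than half of the candidates lie within $2b$ of $x$ with the stated probability. The selected ball then has radius at most $4b$ and contains one of these candidates. ∎
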